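# Two Quorums: The Hardware Cost of Byzantine Resilience in Distributed Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Many learning problems on $d$ features can be solved by devices that each read only $k\ll d$ of them, provided that no device lies. We determine how much more hardware is needed when $f$ replies per round are Byzantine. The answer covers every profile of device capabilities and consists of two quorums. *Discovering* a short list of candidates takes $f+1$ votes, and at constant accuracy a full vote requires reading about $d$ entries. *Verifying* the candidates takes $2f+1$ votes, but a full vote now requires only about $d^{1-1/k}$ entries. Weaker devices cast explicit fractional votes.

When both quorums are met, every problem with a bounded loss that fault-free devices of size $k$ can learn remains learnable in polynomially many rounds. We prove a matching worst-case lower bound for all protocols, up to logarithmic factors in the error and an additive logarithmic term in $f$. For $n>2f$ identical devices that read $\lambda\le d$ entries, the optimal excess risk is of order $\min\{1,(f/n)(d/\lambda)^{k-1}\}$, with the same logarithmic slack.

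*Keywords:* Distributed learning, Hardware heterogeneity, Byzantine resilience, Lower bounds

## 1. Introduction

Training on personal devices relies on dividing work. A phone that cannot process a whole model runs a small part of it, and a server combines many partial results. When all devices are correct, their number compensates for their weakness. Least squares, for instance, depends only on pairwise statistics, so devices that each read two features can solve it.

Faults change this picture. A partial result must be rescaled before it can stand for a complete one, and the rescaling also magnifies a lie. Boubouh, Boussetta, Guerraoui and Maurer [1], following [2], drew attention to this tension. Their algorithm ARGO combines sub-models with robust aggregation. Their Corollary 1 asks the average work per round to be at least proportional to the dimension times a robustness coefficient. That requirement is derived from a sufficient condition in the analysis of one algorithm, so it does not constrain other protocols. This leaves the underlying question open: *which collections of weak and strong devices can learn despite $f$ Byzantine replies per round?*

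We answer this question when work is measured by the number of data entries read. The answer involves two separate requirements, because finding out where to look is harder than checking a proposed answer. For example, with $2f+1$ devices and constant accuracy, about $f$ devices must read order $d$ entries. The others need only order $d^{1-1/k}$, which is $\sqrt d$ for pairwise problems. For identical devices and $k=2$, we obtain a barrier of the form proposed in [1], now valid for all protocols. For $k\ge3$ and a small fraction of faults, the barrier is higher.

The upper bound assumes no convexity, smoothness or small masking bias. Its only assumption on the bounded loss is that weak devices could learn it without faults. The results are information-theoretic: we count reads and rounds, and do not bound computation time.

## 2. Related Work

Standard Byzantine-resilient methods [3, 4] let each worker process complete data points. Limits on privacy or communication are known to amplify corruptions in distribution estimation [5, 6]. In those works a worker sees its whole sample, and only its message is restricted.

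Learning from a few features per example was introduced in [7]. Algorithms and precision limits appear in [8, 9], without Byzantine workers. In [10] an adversary erases or corrupts coordinates, whereas here the protocol chooses what to read.

The closest works are [1, 2], which pose the trade-off studied here. The counts $f+1$ and $2f+1$ are familiar from fault detection and identification with replicated gradients [11]. Having weak parties arbitrate between strong ones is the idea of refereed learning [12], and selecting from a short list is the idea of semi-verified learning [13]. Both of these rely on a trusted source of data, which we do not have.

The scale $d^{1-1/k}$ comes from Aaronson and Ambainis [14], who studied the accurate evaluation of a polynomial on one Boolean input. Their proof had a gap [15], and Bravyi et al. [16] recovered the bound for quantum query algorithms. We need bounded, nearly unbiased estimates from devices far below that scale, and we prove these directly.

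Several of our tools are adapted from earlier work:

- Lemma 1 is a Littlewood–Blei mixed-norm inequality, proved by an averaging argument as in [17].
- Lemma 3 is a moment inequality of the kind found in [18, 19].
- We use Huber's estimator [20], minimum-distance selection [21], the duality behind bounded indistinguishability [22], and the iteration of approximate convexity [23].
- The discovery lower bound follows the pattern of statistical-query lower bounds [24].

## 3. Preliminaries

A data point is a string $x\in\Sigma^d$ over a finite alphabet, with any label counted as a feature. A learning problem consists of a finite set $\mathcal W$ of at least two models and a loss $\ell:\mathcal W\times\Sigma^d\to[-1,1]$. A continuous family can be replaced by a net. For an unknown distribution $P$, let $\mathcal L_P(w)=\mathbb E_P\,\ell(w,x)$ and $\mathcal L_P^*=\min_w\mathcal L_P(w)$.

Throughout, $k\ge2$ is fixed and $d\ge4k^2$. The letters $C,c$ denote positive constants that depend only on $k$ and may change between occurrences.

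### 3.1. Device heterogeneity and faults

A correct server coordinates $n$ workers. Worker $i$ has an integer *budget* $\lambda_i\ge k$. In each round it holds $\lambda_i$ fresh independent samples from $P$ and receives a randomized program, which may depend on all earlier replies. The program adaptively reads at most $\lambda_i$ entries of these samples in total, and returns a reply. A sub-model with $b$ inputs, run on $s$ samples, reads $bs$ entries. Thus our budget corresponds to the computation rate times the waiting time in [1].

An adversary knows $P$, sees the programs and replies, and replaces up to $f$ replies in each round. The affected workers may change between rounds, as when each round recruits a new cohort. Some such freedom is needed for an error floor to exist. With a fixed faulty set and identically distributed data, each correct worker could accumulate an accurate answer on its own.

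The *error* of a protocol with output $\hat w$ is the supremum of $\mathbb E\,\mathcal L_P(\hat w)-\mathcal L_P^*$ over distributions and adversaries.

Put $\Lambda=nd\max_i\lambda_i$ and $L=\ln\Lambda$. An event has *overwhelming probability* if it fails with probability at most $\Lambda^{-a}$, where the constant $a$ can be made as large as needed by enlarging the other constants.

### 3.2. Local functions and masks

A function $p:\Sigma^d\to\mathbb R$ is *$k$-local* if it is a sum of functions of at most $k$ features each. We call it *bounded* if $|p|\le1$.

Fix a symbol of $\Sigma$, and let $x^R$ be $x$ with every feature outside $R$ replaced by that symbol. Writing $u^S=\prod_{j\in S}u_j$, define
$$p_S(x)=\sum_{R\subseteq S}(-1)^{|S\setminus R|}p(x^R),\qquad F_x(u)=\sum_S p_S(x)u^S .$$
The coefficient $p_S(x)$ depends only on $x_S$. If $p$ is $k$-local, it vanishes for $|S|>k$. Möbius inversion gives $F_x(\mathbf 1_R)=p(x^R)$. Hence $F_x(\mathbf 1)=p(x)$, and $|F_x|\le1$ on $[0,1]^d$ when $p$ is bounded.

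A *mask* with rates $\rho_j\in(0,\frac12]\cup\{1\}$ is a vector $u$ with independent coordinates, where $u_j=1/\rho_j$ with probability $\rho_j$ and $u_j=0$ otherwise. The value $F_x(u)$ has mean $p(x)$ and is determined by the features in the support of $u$. With $\xi=u-\mathbf 1$ and $v_j=1/\rho_j-1$, we have
$$\mathbb E\xi_j=0,\qquad \mathbb E\xi_j^2=v_j,\qquad |\xi_j|\le v_j .$$

For an array $h=(h_S)_{|S|=l}$, let $\|h\|_*=\sum_j\big(\sum_{S\ni j}h_S^2\big)^{1/2}$. We use two standard facts about a polynomial $g$ of degree at most $k$ in independent uniform signs [25, Theorems 9.21 and 9.22]:
$$\|g\|_r\le r^{k/2}\|g\|_2\quad(r\ge2),\qquad \|g\|_2\le e^k\|g\|_1. \tag{1}$$

**Lemma 1.** *Let $F$ be multilinear of degree at most $k$, with $|F|\le1$ on $[0,1]^d$. Let $D\ge1$, $u\in[0,D]^d$ and $0\le l\le k$. Then $H(y)=\sum_{|S|=l}\partial_SF(u)\,y^S$ satisfies $|H|\le CD^{k-l}$ on $[-1,1]^d$. If $l\ge1$, then also $\|(\partial_SF(u))_{|S|=l}\|_*\le CD^{k-l}$.*

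*Proof.* Split $y=y^+-y^-$ into positive and negative parts. The polynomial $F(a_1u/D+a_2y^++a_3y^-)$ in three variables has degree at most $k$ and is bounded by 1 on $[0,\frac12]^3$. Its coefficients are therefore bounded by $C$. Substitute $(D,t,-t)$. The coefficient of $t^l$ is $H(y)$, which gives the first claim.

For sign vectors $y,y'$, the polynomial $t\mapsto H(y+ty')$ is bounded by $CD^{k-l}$ on $[-1,1]$. So is its derivative at zero, with a larger $C$. A suitable choice of $y'$ gives $\sum_j|\partial_jH(y)|\le CD^{k-l}$. Average over uniform $y$ and apply (1) to each $\partial_jH$. ∎

The important features may vary with the data point. The next lemma gives one set of weights that works for all data points.

**Lemma 2.** *Let $z$ range over a product set, and let $g(z)=(g_S(z))_{|S|=l}$, where $l\ge1$ and $g_S$ depends only on $z_S$. Suppose $\|g(z)\|_*\le M$ for all $z$, with $M>0$. There are weights $\mu_j>0$ with $\sum_j\mu_j\le CLM$ such that, writing $\mu(S)=\max_{j\in S}\mu_j$, the following hold for every $z$:*

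*(a) $|g_S(z)|\le\mu(S)$ for all $S$;*

*(b) $\sum_S h_S^2/\mu(S)\le CL\|h\|_*$ for every array with $|h_S|\le|g_S(z)|$.*

*Proof.* For $\theta>0$, call $U\subseteq[d]$ a *$\theta$-core* if some $z$ satisfies
$$\sum_{S:\,j\in S\subseteq U}g_S(z)^2>\theta^2\quad\text{for all }j\in U.$$
The empty set is a core, and every core has fewer than $M/\theta$ elements. The union of two disjoint cores is a core, since their witnesses can be combined.

Let $U_\theta$ be a largest core. No nonempty set disjoint from it is a core. In particular, $|g_S(z)|\le\theta$ whenever $S\cap U_\theta=\emptyset$.

Fix $z$ and $h$. Remove the features outside $U_\theta$ one at a time, always choosing one that violates the core inequality within the remaining set. Charge $h_S^2$ to the first removed element of $S$. The charge of $j$ is at most $\theta^2$ and at most $\sum_{S\ni j}h_S^2$, hence at most their geometric mean. Therefore
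$$\sum_{S\cap U_\theta=\emptyset}h_S^2\le\theta\|h\|_*. \tag{2}$$

Put $\theta_t=2^{-t}M$ for $0\le t\le T=\lceil\log_2d\rceil$, and note that $U_{\theta_0}$ is empty. Let $\mu_j$ be the maximum of $\theta_T$ and of all $\theta_{t-1}$ with $j\in U_{\theta_t}$. Then $\sum_j\mu_j\le(2T+1)M$. If $\mu(S)=\theta_t$, then $S$ avoids $U_{\theta_t}$. This proves (a), and summing (2) over the $T+1$ values proves (b). ∎

**Lemma 3.** *Let $G=\sum_{|S|\le k}c_S\xi^S$, where $\xi$ comes from a mask. Let $J=\max_T v^T\|\partial_TG\|_2$, with $T=\emptyset$ included. Then $\|G\|_r\le Cr^kJ$ for every even $r\ge2$. In particular, $|G|\le CL^kJ$ with overwhelming probability.*

*Proof.* Symmetrize one variable at a time, replacing $\xi_j$ by $2\sigma_j\xi_j$ for an independent uniform sign $\sigma_j$. This does not decrease $\|G\|_r$. Applying (1) to the signs gives
$$\|G\|_r\le Cr^{k/2}\|Y\|_{r/2}^{1/2},\qquad Y=\sum_Sc_S^2(\xi^S)^2 .$$
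For every $U\subseteq[d]$,
$$\mathbb E[Y\mid\xi_U]\le\sum_{T\subseteq U,\ |T|\le k}(v^T)^2\sum_{S\supseteq T}c_S^2v^{S\setminus T}\le(|U|+1)^kJ^2 .$$
Each monomial of $Y^{t-1}$ is nonnegative and involves at most $k(t-1)$ variables. Thus $\mathbb EY^t\le(kt)^kJ^2\,\mathbb EY^{t-1}$, and so $\|Y\|_t\le(kt)^kJ^2$. This proves the moment bound. The tail bound follows from Markov's inequality with $r$ of order $L$. ∎

### 3.3. Robust aggregation

**Definition 1.** An *estimate of $p$ with range $A\ge1$* is a randomized procedure whose output $Z$ satisfies $|Z|\le A$ and $|\mathbb EZ-p(x)|\le\Lambda^{-10}$ on every input $x$.

We will use the following truncation twice. Suppose an unbiased procedure is always bounded by $C\Lambda^{k+1}$. Suppose also that, with overwhelming probability, it respects a given budget and its output lies in $[-A,A]$. Returning zero when either condition fails gives an estimate with range $A$ within that budget.

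Let $\chi(y)=\max\{-1,\min\{1,y\}\}$. Given values $Z_{i,r}$ from workers $i$ in rounds $r$, and scales $B_i$, their *aggregate* is any root of the nonincreasing function
$$t\longmapsto\sum_{i,r}\chi\Big(\frac{Z_{i,r}-t}{2B_i}\Big). \tag{3}$$

**Lemma 4.** *Let $|p|\le1$ and $\theta=\mathbb E_Pp$. In each of $N$ independent rounds, let worker $i\in I$ produce the average of $s_i\le\lambda_i$ independent estimates with range $A_i$, computed on distinct samples. Suppose that $B_i\ge CA_i\sqrt{L/s_i}$ and*
$$\sum_{i\in I}\min\{1,\tau/(6B_i)\}\ge2\bar f+1 .$$
*Then, with probability at least $1-2e^{-N/(8n^2)}$, the aggregate is within $\tau$ of $\theta$ after any replacement of at most $\bar fN$ values.*

*Proof.* Consider one true value $Z$ with range $A$ and scale $B$. Let $Z'=Z$ if $|Z-\theta|\le B$, and $Z'=\theta$ otherwise. Hoeffding's inequality gives $\Pr(Z\ne Z')\le\Lambda^{-10}$. Hence $|\mathbb EZ'-\theta|\le3A\Lambda^{-10}\le B/(4n)$.

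Consider $\chi((Z'-\theta+\tau)/(2B))$. No clipping occurs for $\tau\le B$. The expression is nondecreasing in $\tau$, and it equals 1 for $\tau\ge3B$. It follows that
$$\mathbb E\,\chi\Big(\frac{Z-\theta+\tau}{2B}\Big)\ge\min\Big\{1,\frac{\tau}{6B}\Big\}-\frac1{4n}.$$
At $t=\theta-\tau$, each round therefore contributes to (3) a variable in $[-n,n]$ with mean at least $2\bar f+\frac34$. The total exceeds $2\bar fN$ except with probability $e^{-N/(8n^2)}$. Each replacement changes it by at most 2, so it stays positive. Symmetrically, (3) is negative at $\theta+\tau$. ∎

### 3.4. Assumption

**Assumption 1** (Fault-free learnability). *When $f=0$ and all budgets equal $k$, some protocol has error at most $\varepsilon_0$. It may use any number of workers and rounds.*

If every $\ell(w,\cdot)$ is $k$-local, this holds for every $\varepsilon_0>0$. Least squares, principal component analysis and pairwise energy functions are examples with $k=2$. The assumption does not require a local loss.

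## 4. Discovery and Verification

Put $d_*=d^{1-1/k}$. The value of a budget for discovery and for verification is, respectively,
$$\phi(\lambda)=\min\Big\{\Big(\frac\lambda d\Big)^{k-1},\Big(\frac\lambda d\Big)^{1/2}\Big\},\qquad \psi(\lambda)=\min\Big\{\Big(\frac\lambda{d_*}\Big)^{k},\Big(\frac\lambda{d_*}\Big)^{1/2}\Big\}.$$
Note that $\psi\ge\phi$.

### 4.1. Overview of the protocol

The protocol estimates the vector $\theta=(\mathbb E_Pp)_{p\in\mathcal P}$ for a finite, possibly exponentially large, family $\mathcal P$ of bounded $k$-local functions.

It first collects data through masks that do not depend on $p$, and builds a short list of candidates for $\theta$. A *discovery reply with pivot $j$* depends on the budget $\lambda$ as follows, where $C_0$ is a large constant.

1. If $\lambda\ge d$, the worker returns a *batch* of $\lfloor\lambda/d\rfloor$ complete samples.
2. If $C_0L\le\lambda<d$, it draws a mask with all rates $\lambda/(2d)$. It returns the mask and the entries of one sample at $j$ and on the support of the mask. It reports failure if this would exceed its budget.
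3. Otherwise, it returns the entries of one sample at $j$ and at $k-1$ other uniformly chosen features.

The protocol then settles each disagreement between two candidates, using masks adapted to the disputed function.

**Algorithm 1.**

*Input:* $\mathcal P$ and $\varepsilon\le\frac12$. Set
$$\kappa=CL^{4k+2},\qquad\tau=12\kappa\varepsilon,\qquad\gamma=\frac1{4n^2d},\qquad N=\lceil C\gamma^{-4}\ln(\Lambda|\mathcal P|)\rceil .$$
Call worker $i$ *strong* if $\varepsilon\phi(\lambda_i)\ge\frac12$, and *weak* otherwise. Strong workers have $\lambda_i\ge d$. Skip step 2 or 3 if its class of workers is empty.

1. Run $N$ epochs of $d$ rounds. In round $j$ of each epoch, request discovery replies with pivot $j$.
2. For each $p$, select one round per epoch, independently, according to the distribution $\pi$ of Lemma 5. Aggregate the weak workers' estimates or batch averages from these rounds, with scales $B_i=\kappa/\phi(\lambda_i)$. Put the resulting vector on the list.
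3. Let $N_0$ be the number of batches received from strong workers. Call $a\in\mathbb R^{\mathcal P}$ *plausible* if there is a witness set of at least $\gamma N_0$ of these batches such that, for every $p$, at most $\gamma^2N_0/8$ of its batches have an average of $p$ farther than $\tau/2$ from $a_p$. Add to the list a maximal set of plausible vectors whose pairwise $\ell_\infty$ distances exceed $\tau$.
4. For each pair of listed vectors, choose a $p$ on which they differ most, and spend $N$ rounds on it. Worker $i$ runs the estimate of Lemma 6 with $b=\min\{\lambda_i,\lceil d_*\rceil\}$ on $\lfloor\lambda_i/b\rfloor$ samples and returns the average. Aggregate with scales $B_i=\kappa/\psi(\lambda_i)$.
5. Output a listed vector whose largest deviation from the aggregates of step 4 is smallest, or zero if the list is empty.

Malformed replies are replaced by arbitrary well-formed ones.

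### 4.2. Complexity

The proof of Lemma 7 shows that the list has at most $2/\gamma$ entries. The number of rounds is therefore polynomial in $n$, $d$, $L$ and $\ln|\mathcal P|$. We do not claim that the weights of Lemma 2 or the list can be computed efficiently. Discovery replies reveal the entries read, so the protocol gives no privacy guarantee.

## 5. Theoretical Guarantees

### 5.1. Overview of the main result

The numbers of discovery votes and verification votes at accuracy $\varepsilon$ are
$$\Phi(\varepsilon)=\sum_{i=1}^n\min\{1,\varepsilon\phi(\lambda_i)\},\qquad\Psi(\varepsilon)=\sum_{i=1}^n\min\{1,\varepsilon\psi(\lambda_i)\}.$$

**Theorem 1** (The two quorums suffice). *Suppose that Assumption 1 holds and that*
$$\Phi(\varepsilon)\ge f+1\qquad\text{and}\qquad\Psi(\varepsilon)\ge2f+1 .$$
*Then a protocol with $\mathrm{poly}(n,d,L,|\Sigma|)$ rounds has error at most*
$$C\,(\varepsilon_0+L^{4k+2}\varepsilon)\,\ln(\Lambda\ln|\mathcal W|).$$
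*If the loss is $k$-local, error $CL^{4k+2}\varepsilon$ is attained in $\mathrm{poly}(n,d,L,\ln|\mathcal W|)$ rounds.*

**Theorem 2** (Both quorums are necessary). *Let $K\ge1$, $t=\ln(10K)$ and $0<\varepsilon\le1$. Suppose that*
$$\Phi(\varepsilon)\le f-t\qquad\text{or}\qquad\Psi(\varepsilon)\le2f-3t .$$
*Then there is a problem with a $k$-local loss, and with $|\Sigma|$ and $\ln|\mathcal W|$ at most $\Lambda^Ct$, on which every $K$-round protocol has error at least $c\varepsilon$.*

The size of the hard problem grows only logarithmically with $K$. The lower bound therefore covers protocols that run exponentially longer than the protocol of Theorem 1, as long as the stated margin holds.

### 5.2. Analysis of the protocol

By Lemma 1, a uniform mask alone gives range of order $(d/\lambda)^k$. Adding the pivot saves one factor $d/\lambda$.

**Lemma 5** (Discovery). *For every bounded $k$-local $p$ there is a distribution $\pi$ on $[d]$ with the following property. For every budget $k\le\lambda<d$, a discovery reply with pivot $j\sim\pi$ determines an estimate of $p$ with range $CL^{k+2}(d/\lambda)^{k-1}$.*

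*Proof.* By Lemma 1, the array $(p_S(x))_{|S|=k}$ has norm at most $C$ for every $x$. Lemma 2 gives weights with $\sum_j\mu_j\le CL$ and
$$|p_S(x)|\le\mu(S)\quad(|S|=k),\qquad\sum_{|S|=k}\frac{p_S(x)^2}{\mu(S)}\le CL. \tag{4}$$
Let $\pi$ be proportional to $\mu$, so that $1/\pi_j\le CL/\mu_j$. Number the features so that $\mu_1\ge\dots\ge\mu_d$. This affects only the server's calculation.

*Budgets below $C_0L$.* Let $R$ be the set of $k$ features read, and put
$$Z=\sum_{S\subsetneq R}\frac{p_S(x)}{\Pr(S\subseteq R\mid j)}+\mathbf 1[j=\min R]\binom{d-1}{k-1}\frac{p_R(x)}{\pi_j}. \tag{5}$$
This is unbiased. Since $|p_S|\le2^k$ and (4) holds, $|Z|\le CLd^{k-1}$. That is within the claimed range because $\lambda<C_0L$.

*Other budgets.* Let $D=2d/\lambda$, and let $h$ be the number of features with $\mu_j>1/D$. Let $F^j$ be $F_x$ with its first $j$ variables set to zero, and let $G_j=\partial_jF^{j-1}$. Telescoping gives $p(x)=F^h(\mathbf 1)+\sum_{j\le h}G_j(\mathbf 1)$. Hence
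$$Z=F^h(u)+\mathbf 1[j\le h]\,G_j(u)/\pi_j$$
is unbiased. It is determined by the reply, and Lemma 1 gives $|Z|\le CLd^k$. We expand both terms in $\xi=u-\mathbf 1$, using $|\xi_j|\le v_j\le D$.

The parts of $F^h$ of degree below $k$ are bounded by $CD^{k-1}$, by Lemma 1 applied at $\mathbf 1$. By (4), the coefficients of its degree-$k$ part are at most $1/D$ in absolute value, and their squares sum to at most $CL/D$. Apply Lemma 3 to this part. A set $T$ of size $k$ contributes at most $D^{k-1}$ to $J$. A smaller set contributes at most
$$(D^{k+|T|}\cdot CL/D)^{1/2}\le C\sqrt L\,D^{k-1}.$$

For $j\le h$, the polynomial $G_j/\mu_j$ has degree at most $k-1$ and is bounded by $2D$ on $[0,1]^d$. Its parts of degree below $k-1$ are therefore bounded by $CD^{k-1}$. Its top coefficients are the numbers $p_S(x)/\mu_j$ with $|S|=k$ and $\min S=j$. By (4), they are at most 1 in absolute value, and their squares sum to at most $CLD$. In Lemma 3, a set of size $k-1$ contributes at most $D^{k-1}$. A smaller set contributes at most
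$$(D^{k-1+|T|}\cdot CLD)^{1/2}\le C\sqrt L\,D^{k-1}.$$

Thus $|Z|\le CL^{k+2}D^{k-1}$ with overwhelming probability. Since $\lambda\ge C_0L$, the budget is also respected with overwhelming probability, by Chernoff's bound. Truncation completes the proof. ∎

When $p$ is known in advance, adapting the mask to the sample saves a further factor equal to the budget.

**Lemma 6** (Verification). *Let $p$ be bounded and $k$-local, and let $k\le b\le\lceil d_*\rceil$. There is an estimate of $p$ that reads at most $b$ features and has range $CL^{4k+1}d^{k-1}/b^k$.*

*Proof.* Let $C_1$ be a large constant. If $b<C_1L^3$, use (5). Otherwise put
$$\beta=\frac b{C_1L^3}\ge1,\qquad D=\frac d\beta\ge2,\qquad V=\frac{D^{k-1}}\beta\ge1 .$$

*The procedure.* Start with all rates equal to $1/D$. For $l=k,k-1,\dots,1$, perform the following stage.

1. Draw $\lceil CL\rceil$ independent *pilot* masks at the current rates, and read their supports.
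2. For each pilot $u$, consider $g_S(z)=\partial_SF_z(u)$ for $|S|=l$, where $z$ ranges over the strings that agree with $x$ on the support of $u$. These functions are known, and $g_S$ depends only on $z_S$. Lemma 1 bounds the norm of the array by $CD^{k-l}$. Obtain weights $\mu$ from Lemma 2.
3. For each pilot, raise each $\rho_j$ to $\beta\mu_j/D^{k-l}$ if it is smaller. Then replace every rate above $\frac12$ by 1.

After the last stage, draw a new mask $u$, read its support, and output $Z=F_x(u)$.

The output is unbiased and bounded by $Cd^k$. Each pilot requests rates that sum to at most $C\beta L$, and rounding at most doubles a rate. The rates thus always sum to at most $C\beta L^2$. By Chernoff's bound, the procedure reads at most $C\beta L^3\le b$ features with overwhelming probability.

*The invariant.* Write $F_x(u)=\sum_Sc_S\xi^S$, where $c_S=\partial_SF_x(\mathbf 1)$. For the current rates, define
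$$W_l=\sum_{|S|=l}c_S^2v^S,\qquad J_S=v^S\Big(\sum_{T\supseteq S}c_T^2v^{T\setminus S}\Big)^{1/2}.$$
Neither quantity increases when rates are raised. We claim that, with overwhelming probability, after stage $l$,
$$W_l\le CLV\qquad\text{and}\qquad J_S\le2V\ \text{ for all }|S|=l. \tag{6}$$
Assume (6) for the higher levels. Unprimed quantities refer to the start of stage $l$, and primed ones to its end. For the weights of any pilot and any $|S|=l$, step 3 ensures
$$(v')^S\le D^{l-1}\cdot\frac{D^{k-l}}{\beta\mu(S)}=\frac V{\mu(S)}. \tag{7}$$

*The bound on $W_l'$.* For a pilot, let $e_S=g_S(x)-c_S$. By orthogonality,
$$\mathbb E\sum_{|S|=l}e_S^2v^S=\sum_{r>l}\binom rlW_r\le CLV .$$
By Markov's inequality, each pilot satisfies twice this bound with probability at least $\frac12$. With overwhelming probability some pilot does, and we fix it.

Put $h_S=c_S/2$ if $|c_S|\le2|g_S(x)|$, and $h_S=0$ otherwise. In the second case $|c_S|\le2|e_S|$. Lemma 1 at $\mathbf 1$ gives $\|h\|_*\le C$. By (7) and Lemma 2(b),
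$$W_l'\le4V\sum_S\frac{h_S^2}{\mu(S)}+4\sum_Se_S^2v^S\le CLV .$$

*The bound on $J_S'$.* There is nothing to prove unless $J_S>2V$. In that case, consider $G=v^S\partial_SF_x(u)$. We have $\|G\|_2=J_S$, while $v^T\|\partial_TG\|_2=J_{S\cup T}\le2V$ for every nonempty $T$ disjoint from $S$. All other derivatives vanish. Lemma 3 therefore gives $\|G\|_4\le C\|G\|_2$.

By the Paley–Zygmund inequality, each pilot satisfies $|g_S(x)|\ge\frac12\|\partial_SF_x(u)\|_2$ with probability at least $c$. With overwhelming probability, every such $S$ has a pilot for which this holds. For that pilot, (7) and Lemma 2(a) give
$$J_S'\le\frac V{\mu(S)}\|\partial_SF_x(u)\|_2\le2V .$$
This proves (6).

Finally, apply Lemma 3 to $Z-p(x)$, conditionally on the final rates. By (6), its parameter $J$ is at most $\max\{2V,\sqrt{CLV}\}$. Thus $|Z|\le CL^{k+1}V$ with overwhelming probability. Substitute the value of $V$ and truncate. ∎

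**Lemma 7.** *Let $\varepsilon\le\frac12$ satisfy both quorum conditions of Theorem 1. With probability at least $1-1/\Lambda$, the output $\hat a$ of Algorithm 1 satisfies $\|\hat a-\theta\|_\infty\le5\tau$.*

*Proof.* By Lemmas 5 and 6, the scales in steps 2 and 4 satisfy the hypothesis of Lemma 4. For complete samples we use $A_i=1$.

*The list is short.* Two plausible vectors more than $\tau$ apart have witness sets that share at most $\gamma^2N_0/4$ batches. If there were $r=2/\gamma$ such vectors, the union of their witness sets would contain at least
$$\Big(r\gamma-\binom r2\frac{\gamma^2}4\Big)N_0>N_0$$
batches, which is impossible. The whole list thus has at most $2/\gamma$ entries.

*The list contains a vector within $\tau$ of $\theta$.* Let $m$ be the number of strong workers. Let $H$ count the discovery rounds in which at least one strong reply is left unchanged.

Suppose first that $H\ge N/(4n)$. Since $N_0\le ndN$, at least $\gamma N_0$ strong batches are unchanged. A true strong batch has at least $1/(8\varepsilon^2)$ samples. Its average of a given $p$ deviates from $\theta_p$ by more than $\tau/2$ with probability at most $2e^{-2\kappa^2}\le\gamma^2/16$.

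Apply Hoeffding's inequality to all $N_0$ true batches, before corruption. Except with probability $|\mathcal P|e^{-cN\gamma^4}$, at most $\gamma^2N_0/8$ of them deviate for each $p$. The unchanged batches then witness that $\theta$ is plausible. By maximality, step 3 lists a vector within $\tau$ of it.

Suppose instead that $H<N/(4n)$. Then $m\le f$, and outside these $H$ rounds at most $f-m$ weak replies are changed per round. Any selection made in step 2 thus contains at most $\bar fN$ changed replies, where $\bar f=f-m+\frac14$. Moreover,
$$\sum_{i\text{ weak}}\min\Big\{1,\frac\tau{6B_i}\Big\}=2\sum_{i\text{ weak}}\varepsilon\phi(\lambda_i)\ge2(f+1-m)\ge2\bar f+1 .$$
Lemma 4 and a union bound over $\mathcal P$ show that the vector of step 2 is within $\tau$ of $\theta$.

*Selection.* In step 4, $\sum_i\min\{1,\tau/(6B_i)\}\ge\Psi(\varepsilon)\ge2f+1$. By Lemma 4, every aggregate is within $\tau$ of its target. Let $a^*$ be a listed vector within $\tau$ of $\theta$. It deviates from the aggregates by at most $2\tau$, and hence so does $\hat a$. The coordinate on which these two vectors differ most was tested, so $\|\hat a-a^*\|_\infty\le4\tau$.

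By the choice of $N$, the failure probabilities sum to at most $1/\Lambda$. ∎

*Proof of Theorem 1.* The result is trivial for $\varepsilon>\frac12$. Also, $\Phi(\varepsilon)\ge1$ implies $\varepsilon\ge1/\Lambda$, so the failure event of Lemma 7 adds at most $2\varepsilon$ to the error. For a $k$-local loss, take $\mathcal P=\{\ell(w,\cdot):w\in\mathcal W\}$ and minimize the estimated risk.

For a general loss, let $\mathcal P$ be an $\varepsilon$-net, in the supremum norm, of all bounded $k$-local functions. These lie in a space of dimension at most $(d|\Sigma|)^k$, so we may take $\ln|\mathcal P|\le(d|\Sigma|)^k\ln(3/\varepsilon)$. Run Algorithm 1 and form the polytope of distributions
$$\mathcal K=\{Q:\ |\mathbb E_Qp-\hat a_p|\le5\tau\text{ for all }p\in\mathcal P\}.$$
On the event of Lemma 7 it contains $P$. We show that one randomized model is good for all of $\mathcal K$.

Let $Q,Q'\in\mathcal K$ and $\eta=10\tau+2\varepsilon$. As a functional on $k$-local functions, $Q-Q'$ has norm at most $\eta$. By the Hahn–Banach theorem, it agrees on these functions with a signed measure $\nu$ satisfying $\|\nu\|_1\le\eta$. Constants are $k$-local, so $\nu^+$ and $\nu^-$ have the same mass $\delta\le\eta/2$. The distributions
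$$\frac{Q+\nu^-}{1+\delta}\qquad\text{and}\qquad\frac{Q'+\nu^+}{1+\delta}$$
have identical marginals on every $k$ features.

Workers of budget $k$ cannot distinguish these two distributions, so the protocol of Assumption 1 has the same output law on both. Passing back to $Q$ and $Q'$ changes every risk by at most $\eta$. That output law therefore has excess risk at most $\varepsilon_1=\varepsilon_0+2\eta$ on both $Q$ and $Q'$. Consequently,
$$\mathcal L^*_{(Q+Q')/2}\le\tfrac12(\mathcal L^*_Q+\mathcal L^*_{Q'})+\varepsilon_1 .$$
By iteration, the same inequality holds for an average of $2^h$ members of $\mathcal K$, with additive term $h\varepsilon_1$.

Take any prior on the vertices of $\mathcal K$, with mean $\bar Q$. Let $\hat Q$ be the average of $2^h$ independent draws from it, where $h=\lceil\log_2(2\varepsilon^{-2}\ln|\mathcal W|)\rceil$. Hoeffding's lemma gives
$$\mathbb E\max_w\big(\mathcal L_{\bar Q}(w)-\mathcal L_{\hat Q}(w)\big)\le\sqrt{2^{1-h}\ln|\mathcal W|}\le\varepsilon .$$
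Hence $\mathcal L^*_{\bar Q}\le\mathbb E\,\mathcal L^*_Q+h\varepsilon_1+\varepsilon$. In other words, an optimal model for $\bar Q$ has average excess risk at most $h\varepsilon_1+\varepsilon$ under the prior.

By the minimax theorem, one distribution over models achieves this bound at every vertex. Excess risk is convex in $Q$, so the bound holds throughout $\mathcal K$. The server draws $\hat w$ from this distribution. Since $h\le C\ln(\Lambda\ln|\mathcal W|)$, the theorem follows. ∎

### 5.3. Lower bounds

In both hard problems, each sample hides one biased sign. The sign affects a worker only after it has read a particular set of features.

**Lemma 8.** *Suppose that a reply can be generated from randomness independent of $\eta$, together with independent signs of mean $\eta$ that are consumed one at a time. Let $o$ be the expected number of signs consumed when $\eta=0$. For $|\eta|\le\frac12$, the laws of the reply at $\eta$ and at $0$ are within total variation distance $|\eta|\min\{o,\sqrt o\}$.*

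*Proof.* A biased sign and a fair sign can be coupled to differ with probability $|\eta|/2$. A union bound gives distance at most $|\eta|o/2$. By the chain rule, the relative entropy of the fair run with respect to the biased run is $-\frac o2\ln(1-\eta^2)\le o\eta^2$. Pinsker's inequality gives the other bound. ∎

*Proof of Theorem 2.* Let $\eta=c\varepsilon$ for a small constant $c$. In both constructions, feature $j$ consists of a *key* $y_j$ and a *sign* $\sigma_j$.

Using a maximal coupling, the adversary can *convert* a reply from its true law to another law. This changes the reply with probability equal to their total variation distance. Given the true distribution and the past, these changes are independent across workers. If their number $X$ has mean at most $\bar X$, then $\mathbb Ee^X\le e^{2\bar X}$, and so
$$\Pr(X\ge2\bar X+t)\le e^{-t}=\frac1{10K}. \tag{8}$$
We describe an ideal adversary that ignores the limit $f$. The real adversary imitates it until it would exceed that limit.

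**A) The discovery quorum is missed.** Let $M=\lceil d^{2k}(\max_i\lambda_i)^2\ln(100nK)\rceil$, and let keys lie in $[M]$. A model $w$ is a table that assigns to each $a\in[M]$ a set $w(a)\subseteq\{2,\dots,d\}$ of size $k-1$. The loss
$$\ell(w,x)=-\sigma^{w(y_1)}=-\sum_a\mathbf 1[y_1=a]\,\sigma^{w(a)}$$
is bounded and $k$-local. For $k=2$, the task is to learn which position each context should attend to.

Let $P_0$ be uniform, and let $P_w$ have density $1+\eta\sigma^{w(y_1)}$ with respect to $P_0$. Under $P_w$, the excess risk of $w'$ is $\eta$ times the fraction of rows on which $w'$ and $w$ differ.

Draw $w$ uniformly. The ideal adversary converts every reply to its law under $P_0$. The server's view, including all programs and the output, is then independent of $w$.

Fix a program of worker $i$. A sample from $P_w$ looks uniform until all of $w(y_1)$ has been read, at which point it consumes one biased sign. In Lemma 8 we thus have $o=\sum_ao_a(w(a))$. Here $o_a(S)$ is the expected number, under $P_0$, of samples with $y_1=a$ on which the program reads all of $S$. As functions of $w$, the summands are independent and lie in $[0,\lambda_i/M]$.

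Put $s=\lambda_i/(d-1)$. A set of $r$ features in $\{2,\dots,d\}$ contains a uniform $S$ with probability at most $(r/(d-1))^{k-1}$. Summing over samples gives $\mathbb E_w\,o\le\min\{s,s^{k-1}\}$. By Hoeffding's inequality, $o$ exceeds its mean by more than $d^{-k}$ with probability at most $1/(100nK)$.

With probability at least $0.99$, all $nK$ programs therefore satisfy $o\le2\min\{s,s^{k-1}\}$. For such a program, Lemma 8 bounds the probability of a change by $C\eta\phi(\lambda_i)\le\varepsilon\phi(\lambda_i)/2$.

Let $m$ count the workers with $\varepsilon\phi(\lambda_i)\ge1$, and charge one change to each of them. Apply (8) to the others with $\bar X=(\Phi(\varepsilon)-m)/2$. With probability at least $0.89$, every round needs at most $\Phi(\varepsilon)+t\le f$ changes, so the real and ideal executions agree.

In the ideal execution, the expected fraction of correct rows is $1/\binom{d-1}{k-1}\le\frac12$. The real error is therefore at least $0.39\eta$.

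**B) The verification quorum is missed.** Form $k$ disjoint groups of $h=\lfloor d/k\rfloor$ features, and keep any remaining features constant. A *tuple* contains one feature from each group. Keys lie in $\mathbb Z_q$ with $q=h^{2k}$. Given constants $c_S\in\mathbb Z_q$, call a tuple $S$ *active* if $\sum_{j\in S}y_j=c_S$.

Choose the constants independently and uniformly. For fixed keys, at least $r$ tuples are active with probability at most $(h^k/q)^r=q^{-r/2}$. There are $q^{kh}$ assignments of keys. Some choice of constants therefore leaves at most $2kh$ active tuples for every assignment. Fix this choice. Then
$$p(x)=\frac1{2kh}\sum_{S\text{ active}}\sigma^S$$
is bounded and $k$-local. Let $\mathcal W=\{-1,1\}$ and $\ell(w,x)=-w\,p(x)$.

To draw a sample from $P_\eta$, choose a uniform partition $\mathcal M$ of the grouped features into $h$ tuples, and a sign $\zeta$ of mean $\eta$. Draw keys and signs uniformly, subject to every $S\in\mathcal M$ being active with $\sigma^S=\zeta$. A tuple outside $\mathcal M$ meets some member of $\mathcal M$ in a nonempty proper subset, so it contributes zero in expectation. Hence $\mathbb E_{P_\eta}p=\eta/(2k)$. Under $P_\eta$ or $P_{-\eta}$, the wrong model has excess risk $\eta/k$.

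Call a sample *opened* once an entire member of its partition has been read. Until then, its answers are uniform and independent of $\mathcal M$, and $\zeta$ is not needed. We bound the expected number $o$ of samples opened by a program of budget $\lambda$.

Consider one sample. Fix the program's coins, all other samples, and a uniform string that supplies this sample's answers until it is opened. If it were never opened, the program would read some sequence of $b\le\lambda$ distinct features from it. This sequence is independent of $\mathcal M$. Let $T$ be the position at which it first completes a member of $\mathcal M$, with $T=\infty$ if it never does.

A set of $r$ features contains at most $(r/k)^k$ tuples, and each belongs to $\mathcal M$ with probability $h^{1-k}$. With $r_0=d_*/2$, this gives $\Pr(T\le r)\le(r/r_0)^k$. The expected number of reads spent on the sample is thus at least
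$$\mathbb E\min\{T,b\}\ge\int_0^{\min\{b,r_0\}}\Big(1-\frac r{r_0}\Big)dr\ge\tfrac12\min\{b,r_0\}.$$
On the other hand,
$$\Pr(T\le b)\le\min\Big\{1,\frac\lambda{r_0}\Big\}^{k-1}\frac{\min\{b,r_0\}}{r_0}.$$
Combine these inequalities, remove the conditioning, and sum over samples. Since there are at most $\lambda$ reads in total,
$$o\le2\min\{\lambda/r_0,(\lambda/r_0)^k\}.$$
By Lemma 8, converting a reply of worker $i$ from $P_{\pm\eta}$ to $P_0$ changes it with probability at most $\varepsilon\psi(\lambda_i)/4$.

Let the true distribution be $P_\eta$ or $P_{-\eta}$ with equal probability. Split the $m$ workers with $\varepsilon\psi(\lambda_i)\ge1$ into two fixed halves. The ideal adversary makes the first half reply according to $P_\eta$ and the second according to $P_{-\eta}$. One half already does so, so this takes at most $(m+1)/2$ changes. It converts all other replies to $P_0$. The server's view is now independent of the true sign.

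Apply (8) with $\bar X=(\Psi(\varepsilon)-m)/4$. With probability at least $0.9$, every round needs at most $(\Psi(\varepsilon)+1)/2+t\le f$ changes. The real protocol thus outputs the wrong model with probability at least $0.4$, and its error is at least $0.4\eta/k$. ∎

### 5.4. Interplay between hardware and Byzantine resilience

**Identical devices.** When all budgets are equal, discovery is the binding constraint.

**Corollary 1.** *Let all budgets equal $\lambda$, let $n\ge2f+1$, and put*
$$\varepsilon^*=\min\Big\{1,\ \frac fn\max\Big\{\Big(\frac d\lambda\Big)^{k-1},\Big(\frac d\lambda\Big)^{1/2}\Big\}\Big\}.$$
*If $f\ge1$, every $k$-local loss can be learned with error $CL^{4k+2}\varepsilon^*$ in polynomially many rounds. If $f\ge2\ln(10K)$, some problem as in Theorem 2 forces error $c\varepsilon^*$ on every $K$-round protocol.*

*Proof.* Apply Theorem 1 with $\varepsilon=(2f+1)/(n\phi(\lambda))$, using $\psi\ge\phi$ and the fact that the error never exceeds 2. Apply Theorem 2 with $\varepsilon=\varepsilon^*/2$. ∎

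At constant accuracy, the required budget is therefore about $d\,(f/n)^{1/(k-1)}$. For $k=2$ this is the dimension times the fraction of faults, which is the form suggested in [1].

**Mixed devices.** When budgets differ, the two quorums separate.

**Corollary 2.** *Let $n=2f+1$ and $\varepsilon\le1$. Theorem 1 applies if $f+1$ workers have budget at least $d/\varepsilon^2$ and the other $f$ have budget at least $d^{1-1/k}/\varepsilon^2$.*

*Conversely, let $f\ge50\ln(10K)$, and suppose that error below $c\varepsilon$ is attainable in $K$ rounds on all problems as in Theorem 2. Then at least $0.9f$ workers have budget at least $10^{-4}d/\varepsilon^2$, and at least $1.9f$ have budget at least $10^{-4}d^{1-1/k}/\varepsilon^2$.*

*Proof.* In the first statement, $f+1$ workers cast full discovery votes and all workers cast full verification votes. In the second, a worker below the stated budget casts less than $0.01$ of the corresponding vote. A violation would give $\Phi(\varepsilon)\le0.93f$ or $\Psi(\varepsilon)\le1.93f$, and Theorem 2 would apply. ∎

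The average budget therefore does not determine resilience. A worker casts at most one vote in each quorum, however powerful it is.

## 6. Conclusion

We determined, up to logarithmic terms, the worst-case hardware needed to make a learning problem Byzantine-resilient. Discovery requires $f+1$ votes at scale $d$, and verification requires $2f+1$ votes at scale $d^{1-1/k}$. The upper bound applies to every problem that weak devices can learn without faults. The lower bound applies to all protocols, though particular losses may be easier than the worst case.

Three questions remain open:

1. For which models can the two quorums be achieved with polynomial computation and with privacy?
2. How do the votes change for binary features, given that our lower bounds use large alphabets?
3. What is the right discovery quorum when the adversary must choose its workers before seeing their replies?
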